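\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lh}{\hat L_{LOO}}
\newcommand{\Lb}{\bar L_{LOO}}
\newcommand{\Lf}{L_{LOO}}
\newcommand{\eig}{\mathrm{eig}}
\allowdisplaybreaks

\title{Concentration of leave-one-out cross-validation\\ from stability under resampling $p$ observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the leave-one-out error of an arbitrary estimator with integrable loss, for i.i.d.\ data with an arbitrary distribution. The difference between the leave-one-out estimate and the average risk of the deleted fits is an i.i.d.\ average plus a remainder. For every even $p$, the $L^p$ norm of the remainder is at most an absolute constant times the $L^p$ change of the fitted loss when $p$ training points are resampled. Earlier distribution-free bounds involve at least $p$ times the effect of one point, which can be larger by a factor of order $p$. Our bound is attained, up to a constant, for every concave stability profile and $p\le n/8$. As a consequence, when the fitted loss is Lipschitz in the data and its mean is Lipschitz in the test point, the difference above has Gaussian tails without a logarithmic Sobolev inequality. The necessary and sufficient condition for this class of estimators is that Lipschitz functions of one observation are sub-Gaussian. Passing to the risk of the full fit costs one further, unavoidable, stability term.
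\end{abstract}

\noindent\textbf{Keywords:} Leave-one-out cross-validation, algorithmic stability, moment inequalities, Efron--Stein inequality, sub-Gaussian constant.

\tableofcontents

\section{Introduction}
Leave-one-out (LOO) cross-validation \cite{Stone} fits a model $n$ times, withholding one observation each time, and averages the losses on the withheld points. These losses come from nearly the same data and can be strongly dependent, so some stability of the estimator is needed for their average to concentrate. This paper asks how much stability a guarantee with confidence $1-e^{-p}$ requires.

The known distribution-free answers measure the effect of one observation. For second moments, an average bound on this effect is enough \cite{DW,Kumar,Bayle}. For large $p$, suppose that one observation changes the loss by at most $\gamma$. The works \cite{BE,FV,BKZ} led to the bound $p\gamma$ of Nguyen-Cung and Nguyen \cite{NNa} on the stability part of the error. That bound is sharp \cite{BKZ,Dew}, and it extends to Hilbert spaces and unequal sensitivities \cite{NNb}. For unbounded losses one replaces $\gamma$ by a moment or an Orlicz norm \cite{Kont,AMS,MP,Lei}. The best such bound known to us is $p\gamma_p\log n$, due to Yuan and Li \cite{YL}, where $\gamma_p$ is the $L^p$ effect of one observation.

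Avelin and Viitasaari \cite{AV} took another route. They bound the Euclidean gradient of the fitted loss in all the data at once, say by $\delta_1$, and assume a logarithmic Sobolev inequality. Their bound is of order $\delta_1\sqrt p$, whereas inserting $\gamma_p\lesssim\delta_1\sqrt p$ in a one-point bound gives at best $\delta_1p^{3/2}$. A gradient bound therefore carries information that one-point stability discards. The price is the distributional assumption, which excludes discrete labels and separated clusters. This price looks unavoidable. Their proof uses dimension-free concentration of the whole sample, which by Gozlan's theorem \cite{Gozlan} is equivalent to Talagrand's transport inequality. That inequality, used for cross-validation in \cite{PWT}, also fails on disconnected supports.

We show that the information which matters is the joint effect of $p$ observations. Let $\beta_p$ be the $L^p$ change of the centered fitted loss when $p$ randomly chosen training points are resampled. Our main result is that, for every distribution, every estimator with integrable loss and every even $p$,
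\begin{equation}\label{eq:intro}
 \|\Lh-\Lb-\Lambda_n\|_p\le C\beta_p .
\end{equation}
Here $\Lh$ is the LOO estimate, $\Lb$ is the average risk of the deleted fits, $\Lambda_n$ is a centered i.i.d.\ average, and $C$ is absolute. There is no factor depending on $p$ or $n$. Since $\beta_p\le2p\gamma_p$, the inequality contains the bound $p\gamma$ and improves the bound $p\gamma_p\log n$. Moreover, only $p$ observations have to concentrate, instead of $n$. This lets us replace the log-Sobolev constant in \cite{AV} by the sub-Gaussian constant of a single observation, with $\Lb$ as the target. The risk and its estimate may then each fluctuate on the scale $n^{-1/4}$ while their difference has order $n^{-1/2}$.

The proof reduces the general problem to one with gradient bounds and log-Sobolev data. We encode the sample by the signs of a Gaussian vector and replace each fitted loss by an average of its upper quantiles under random sign flips. This smooth substitute is within $C\beta_p$ of the original in $L^p$, and $\beta_p$ also controls its gradient. The LOO error becomes a Gaussian divergence. Its Jacobian has a large norm but small eigenvalues, and we show that the eigenvalues suffice.

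Several ingredients have precedents. The two-copy reduction to signs is used in \cite{NNa}. Smoothing by quantiles appears in certified robustness \cite{Chiang}. The Gaussian change of variables is classical \cite{UZ}, and sharp Gaussian divergence inequalities are studied in \cite{CCLZ}. Stability under changes of several points has been used for predictive inference in \cite{LB}. If the effect of $p$ points is bounded in the worst case, an infimal convolution reduces the problem to \cite{NNa}. The difficulty in \eqref{eq:intro} is that the effect is controlled only in $L^p$, for randomly resampled points.

\paragraph{Organization of the paper.}
Section~\ref{sec:setup} fixes the notation and the notions of stability. Section~\ref{sec:main} states the results, starting with the Lipschitz case. Section~\ref{sec:examples} contains two applications and the lower bound. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:conclusion} discusses further uses and limitations.

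\section{Setup and preliminaries for leave-one-out cross-validation}\label{sec:setup}
Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $p\ge2$ is an even integer. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm over all the randomness. The letter $C$ denotes an absolute constant that may change from line to line.

Let $D=(Z_1,\dots,Z_n)$ be i.i.d.\ with law $\mu$ on a measurable space, let $D_{(-i)}$ be $D$ without $Z_i$, and let $Z\sim\mu$ be an independent test point. An estimator $T$ and a loss $L$ enter only through the \emph{fitted loss} $f_D(z)$, which in regression is $L(T_D(x),y)$ for $z=(x,y)$. We assume that it is jointly measurable and integrable at the sample sizes in use. It need not be symmetric in the data. The risk is $R(D)=\int f_D\,d\mu$, and $\bar f_D=f_D-R(D)$.

\begin{definition}
The LOO estimate, the risk of the full fit, and the average risk of the deleted fits are
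\[
 \Lh=\frac1n\sum_{i=1}^nf_{D_{(-i)}}(Z_i),\qquad \Lf=R(D),\qquad \Lb=\frac1n\sum_{i=1}^nR(D_{(-i)}).
\]
The expected fitted loss is $f(z)=\E[f_{D_{(-1)}}(z)]$, and the \emph{sampling error} is
\[
 \Lambda_n=\frac1n\sum_{i=1}^n\bigl(f(Z_i)-\E[f(Z)]\bigr).
\]
\end{definition}

The sampling error is present even for an estimator that ignores the data.

\subsection{Logarithmic Sobolev and sub-Gaussian constants}
For a law $\mu$ on $\R^d$, the log-Sobolev constant $\sigma^2(\mu)$ is the best constant in
$\mathrm{Ent}_\mu(\phi^2)\le2\sigma^2(\mu)\E_\mu\|\nabla\phi\|^2$.
The sub-Gaussian constant $\sigma^2_{SG}(\mu)$ is the best constant in
\[
 \E_\mu e^{\lambda(\phi-\E_\mu\phi)}\le e^{\sigma_{SG}^2(\mu)\lambda^2/2},\qquad\lambda\in\R,
\]
over bounded $1$-Lipschitz $\phi$. Truncation extends this to all $1$-Lipschitz $\phi$.

The Herbst argument gives $\sigma_{SG}^2(\mu)\le\sigma^2(\mu)$, but the second constant is often infinite when the first is finite. Every law with bounded support has $\sigma_{SG}<\infty$, and this property survives conditioning on a set of positive measure \cite{BNT}. Another example is the classification model $Z=(Y\theta+\xi,Y)$, with $Y$ a uniform sign and $\xi$ an independent standard Gaussian vector. Here $\sigma^2(\mu)=\infty$, while conditioning on $Y$ gives $\sigma^2_{SG}(\mu)\le2+\|\theta\|^2$ in every dimension.

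We use two facts about log-Sobolev constants, both for an auxiliary measure. First, by tensorization and \cite{AS} (see also \cite{AV}), every smooth bounded $W$ with bounded gradient satisfies
\begin{equation}\label{eq:AS}
 \|W-\E W\|_{L^p(\nu^{\otimes n})}\le\sqrt{\sigma^2(\nu)(p-1)}\,\bigl\|\|\nabla W\|\bigr\|_{L^p(\nu^{\otimes n})}.
\end{equation}
Second, by the criterion of Bobkov and G\"otze \cite{BG}, if $\nu$ is a symmetric law on $\R$ with density $\rho$, then $\sigma^2(\nu)$ is within absolute factors of
\begin{equation}\label{eq:BG}
 \sup_{y>0}\ \nu([y,\infty))\,\log\frac1{\nu([y,\infty))}\,\int_0^y\frac{dt}{\rho(t)} .
\end{equation}

\subsection{Algorithmic stability}
\begin{definition}\label{def:beta}
Let $\widetilde D\sim\mu^{\otimes(n-1)}$. Let $J$ be a uniformly chosen set of $\min(p,n-1)$ indices, and let $\widetilde D^J$ be obtained by replacing the observations in $J$ by fresh draws from $\mu$. All these choices and $Z$ are independent. The \emph{resampling stability} and the \emph{error stability} of order $p$ are
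\[
 \beta_p=\bigl\|\bar f_{\widetilde D}(Z)-\bar f_{\widetilde D^J}(Z)\bigr\|_p,\qquad \Delta_p=\|\Lf-\Lb\|_p .
\]
\end{definition}

The same number $p$ serves as the order of the moment and as the number of resampled points. By Jensen's inequality,
\begin{equation}\label{eq:uncentered}
 \beta_p\le2\bigl\|f_{\widetilde D}(Z)-f_{\widetilde D^J}(Z)\bigr\|_p .
\end{equation}
The quantity $\Delta_p$ is an averaged $L^p$ form of the error stability of Kearns and Ron \cite{KR}.

For data in $\R^d$ we also consider the gradient condition of \cite{AV}. It asks that, for $\mu$-almost every $z$, the map $\widetilde D\mapsto f_{\widetilde D}(z)$ is locally Lipschitz on $(\R^d)^{n-1}$ and that, almost everywhere,
\begin{equation}\label{eq:gradient}
 \|\nabla_{\widetilde D}f_{\widetilde D}(z)\|\le\delta_1(z)+\delta_2(z)\|\widetilde D\| .
\end{equation}
The map is then $(\delta_1(z)+\delta_2(z)r)$-Lipschitz on the centered ball of radius $r$. Typical orders are $\delta_1\sim n^{-1/2}$ and $\delta_2\sim n^{-1}$.

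\section{Main results}\label{sec:main}
We first state the consequence for Lipschitz estimators, where the comparison with \cite{AV} is most direct. The main estimate follows, and then its form for general functions of independent variables.

\subsection{The Lipschitz case}
\begin{theorem}\label{thm:lip}
Let $\mu$ be a law on $\R^d$ with $\sigma_{SG}(\mu)\le\sigma<\infty$. Suppose that \eqref{eq:gradient} holds with a constant $\delta_1$ and with $\delta_2=0$, and that $f$ is $c_f$-Lipschitz. Then, for all $t>0$,
\begin{equation}\label{eq:lip}
 \P\bigl(|\Lh-\Lb|>t\bigr)\le2\exp\left(-\frac{t^2}{C\sigma^2(\delta_1+c_f/\sqrt n)^2}\right).
\end{equation}
Conversely, if for some $\mu$, $\sigma$ and $n$ the bound \eqref{eq:lip} holds for all such fitted losses, then $\sigma_{SG}(\mu)$ is at most an absolute multiple of $\sigma$.
\end{theorem}

\begin{remark}\label{rem:target}
The exponent in \eqref{eq:lip} has the same form as the uniform bound in \cite[Theorem~1]{AV}, with $\sigma_{SG}$ in place of the log-Sobolev constant. The target there is $\Lf$, and the two sample sizes are linked only by a bound $\delta_3$ on $|\E[\Lf-\Lb]|$. Under the log-Sobolev inequality, with the Lipschitz condition at both sample sizes, the Herbst argument gives $\Delta_p\le\delta_3+C\sigma(\mu)\delta_1\sqrt p$. The two targets are then interchangeable up to this error. Without that inequality, a bound on the mean is not enough; see Section~\ref{ssec:dtm}.
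\end{remark}

\subsection{The general case}
\begin{theorem}\label{thm:main}
For every law $\mu$, every integrable fitted loss and every even $p\ge2$,
\begin{equation}\label{eq:main}
 \|\Lh-\Lb-\Lambda_n\|_p\le C\beta_p .
\end{equation}
In particular, with probability at least $1-e^{-p}$,
\[
 |\Lh-\Lf-\Lambda_n|\le e\,(C\beta_p+\Delta_p).
\]
\end{theorem}

\begin{remark}
By \eqref{eq:main}, the norm $\|\Lh-\Lf-\Lambda_n\|_p$ differs from $\Delta_p$ by at most $C\beta_p$, so the term $\Delta_p$ cannot be dropped. For symmetric estimators one quantity controls both terms. Let $D_r=(Z_1,\dots,Z_r)$ and $p\le n-2$. Comparing $\widetilde D$ and $\widetilde D^J$ with their common part gives
\[
 \|\Lh-\Lf-\Lambda_n\|_p\le C\max_{1\le k\le p+1}\|f_{D_n}(Z)-f_{D_{n-k}}(Z)\|_p .
\]
\end{remark}

The next statement covers quadratic losses and heavy-tailed data. For $\sigma=\sigma_{SG}(\mu)$, put
\[
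 Q_{r,p}=\bigl(r\,\E\|Z\|^2+\sigma^2(r+p)\bigr)^{1/2}.
\]

\begin{corollary}\label{cor:gradient}
Suppose that \eqref{eq:gradient} holds and $p$ is even. If $\sigma=\sigma_{SG}(\mu)<\infty$, then
\begin{equation}\label{eq:quad}
 \|\Lh-\Lb-\Lambda_n\|_p\le C\sigma\sqrt p\,\bigl(\|\delta_1(Z)\|_p+Q_{n,p}\|\delta_2(Z)\|_p\bigr).
\end{equation}
If $\delta_2=0$ and $\mu$ has only a finite $p$th moment, then
\begin{equation}\label{eq:heavy}
 \|\Lh-\Lb-\Lambda_n\|_p\le C\sqrt p\,\|\delta_1(Z)\|_p\,\bigl\|\|Z_1-Z_2\|\bigr\|_p .
\end{equation}
\end{corollary}

\subsection{Extensions beyond leave-one-out}\label{ssec:general}
In this subsection $D=(Z_1,\dots,Z_n)$ has independent coordinates, not necessarily with the same law. For $J\subset[n]$, let $D^J$ be $D$ with the coordinates in $J$ taken from an independent copy. For a function $F$ and $I\subset[n]$, define
\[
 b(F;I)=\|F(D)-F(D^J)\|_p,\qquad J\text{ uniform among the subsets of }I\text{ of size }\min(p,|I|).
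\]

\begin{theorem}\label{thm:sum}
Let $g_1,\dots,g_n$ be integrable functions of $D$ with $\E[g_i\mid D_{(-i)}]=0$. Then, for every even $p\ge2$,
\[
 \Bigl\|\frac1n\sum_{i=1}^n\bigl(g_i-\E[g_i\mid Z_i]\bigr)\Bigr\|_p
 \le C\Bigl(\frac1n\sum_{i=1}^nb\bigl(g_i;[n]\setminus\{i\}\bigr)^p\Bigr)^{1/p}.
\]
\end{theorem}

The proof uses the following inequality of Efron--Stein type.

\begin{theorem}\label{thm:ES}
For every integrable $F$ and every even $p$ with $2\le p\le n$,
\[
 \|F-\E F\|_p\le C\sqrt{n/p}\;b(F;[n]).
\]
\end{theorem}

Bounding the effect of $p$ coordinates by $p$ times that of one recovers the factor $\sqrt{np}$ that follows from \cite{BBLM}. Theorems~\ref{thm:sum} and~\ref{thm:ES} also hold, with the same constants, for functions with values in a separable Hilbert space. Indeed, in finite dimension $\|y\|^p$ is a constant multiple of $\E|\langle\Gamma,y\rangle|^p$ for a standard Gaussian vector $\Gamma$. One integrates the $p$th powers of the scalar inequalities over $\Gamma$ and passes to the limit along finite-dimensional projections.

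\section{Examples}\label{sec:examples}
\subsection{Distance to the nearest neighbours}\label{ssec:dtm}
For data in $\R^d$ and $1\le k\le n/2$, consider the empirical distance to a measure \cite{CCM},
\[
 f_D(z)=\min_{|I|=k}\Bigl(\frac1k\sum_{j\in I}\|z-Z_j\|^2\Bigr)^{1/2},
\]
with the same $k$ in the full and deleted fits. We claim that, if $\sigma=\sigma_{SG}(\mu)<\infty$, then in every dimension
\begin{equation}\label{eq:dtm}
 \P\bigl(|\Lh-\Lf|>t\bigr)\le2e^{-kt^2/(C\sigma^2)} .
\end{equation}
Each function in the minimum is $k^{-1/2}$-Lipschitz in $D$ and $1$-Lipschitz in $z$. Thus Theorem~\ref{thm:lip} applies with $\delta_1=k^{-1/2}$ and $c_f=1$, and it remains to bound $\Delta_p$.

Fix $z$, let $r_1\le\dots\le r_n$ be its distances to the data, and write $a=f_D(z)$. Deleting the $j$th nearest point increases $a^2$ by $(r_{k+1}^2-r_j^2)/k$ if $j\le k$, and has no effect otherwise. By Jensen's inequality,
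\[
 0\le\frac1n\sum_if_{D_{(-i)}}(z)-a\le\sqrt{a^2+\frac{r_{k+1}^2-a^2}n}-a\le\frac{r_{k+1}-a}{\sqrt n}.
\]
Put $\bar r=\E\|z-Z\|$ and $V=\sum_j(r_j-\bar r)^2$. Then $a\ge\bar r-\sqrt{V/k}$ and $r_{k+1}\le\bar r+\sqrt{V/(n-k)}$. Since $\|z-Z\|$ is $1$-Lipschitz in $Z$, Minkowski's inequality gives $\|\sqrt{V/n}\|_p\le C\sigma\sqrt p$. Integrating in $z$ yields $\Delta_p\le C\sigma\sqrt{p/k}$, and \eqref{eq:dtm} follows.

This bound is not a consequence of concentration of the risk. Let $\mu$ be uniform on $\{0,1\}$, let $n$ be even, and take $k=n/2$. If $N$ is the size of the smaller class, then $\Lf=\frac12\sqrt{1-2N/n}$. Hence $n^{1/4}\Lf$ converges in law to $\frac12|G|^{1/2}$, with $G$ standard normal. Both $\Lf$ and $\Lh$ fluctuate on the scale $n^{-1/4}$, but by \eqref{eq:dtm} their difference is of order at most $n^{-1/2}$.

If we replace the fitted loss at size $n-1$ by the constant $\E[\Lf]$, the Lipschitz conditions remain valid and $\delta_3=0$. The difference $\Lh-\Lf$ then has order $n^{-1/4}$, as announced in Remark~\ref{rem:target}.

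\subsection{Sample quantiles}
Let $\mu$ be supported on an interval, with density at least $\rho_0>0$ there. For $r$ observations and $0<\alpha<1$, let $T_D$ be the order statistic of rank $\lceil\alpha r\rceil$. Suppose that the loss is $1$-Lipschitz in the prediction. The gradient of $T_D$ has norm one almost everywhere, so it provides no decaying $\delta_1$.

After replacing $k$ observations, the order statistic of rank $j$ lies between the old ones of ranks $j-k$ and $j+k$, where ranks out of range denote the endpoints of the interval. The quantile function is $\rho_0^{-1}$-Lipschitz. A sum of $l\le2k$ consecutive uniform spacings has $p$th moment
\[
 \prod_{q=0}^{p-1}\frac{l+q}{r+1+q}\le\Bigl(\frac{2k+p}r\Bigr)^p .
\]
Therefore $\beta_p\le Cp/(\rho_0n)$. Each deleted fit lies between the two neighbours of the full fit, so the same bound holds for $\Delta_p$. Theorem~\ref{thm:main} gives
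\[
 \P\bigl(|\Lh-\Lf-\Lambda_n|>t\bigr)\le2e^{-\rho_0nt/C}.
\]
For $p\le n$, a single spacing already has $L^p$ norm of order $p/n$. Multiplying it by $p$, as one-point bounds do, would give only the exponent $\sqrt{\rho_0nt}$.

\subsection{Sharpness}
The following construction uses many rare features, an idea applied to uniform stability in \cite{Dew}.

\begin{proposition}\label{prop:lower}
Let $n\ge80$, and let $\omega$ be concave and nondecreasing on $[0,\infty)$ with $\omega(0)=0$. There are a law on a finite set and a symmetric fitted loss with $\Lambda_n=0$ such that, for all even $p\le n/8$,
\[
 \beta_p\le4\omega(p),\qquad \P\bigl(\Lh-\Lb\ge\omega(p)/8\bigr)\ge e^{-Cp}.
\]
In particular, both sides of \eqref{eq:main} are within absolute factors of $\omega(p)$.
\end{proposition}

\begin{proof}
Let $S$ be a sum of $n$ independent uniform signs, and put $\tau=n/2$ and $q=\P(|S|>\tau-1)$. Then $d=\lfloor1/(2q)\rfloor\ge1/(4q)$. Let $\mu$ be uniform on $\{-1,1\}^d$, let $S_a(D)$ be the sum of the $a$th coordinates in $D$, and define
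\[
 f_D(z)=\max_{a\le d}\ \omega\bigl((z_aS_a(D)-\tau)_+\bigr).
\]
Replacing $p$ observations changes $f_D(z)$ by at most $\omega(2p)\le2\omega(p)$, so $\beta_p\le4\omega(p)$. By sign symmetry $f$ is constant, so $\Lambda_n=0$.

Let $E$ be the event that $S_a(D)\ge\tau+p+7$ for some $a$, while $|S_{a'}(D)|\le\tau-1$ for all $a'\ne a$. On $E$, only the coordinate $a$ contributes to the deleted fits, and at least $3n/4$ observations have this coordinate equal to $1$. With $t=S_a(D)-\tau\ge9$, concavity gives
\[
 \Lh-\Lb\ge\tfrac34\omega(t-1)-\tfrac12\omega(t+1)\ge\tfrac18\omega(t-1)\ge\tfrac18\omega(p).
\]
Furthermore,
\[
 \P(E)\ge d\,(1-dq)\,\P(S\ge\tau+p+7)\ge\frac{\P(S\ge\tau+p+7)}{8q}.
\]
The ratio $\P(S=y+2)/\P(S=y)=(n-y)/(n+y+2)$ is at most $1/2$ for $y>\tau-1$ and at least $1/8$ for $y\le3n/4$. Let $y_0$ be the smallest possible value of $S$ above $\tau-1$. Then $q\le4\P(S=y_0)$ and $\tau+p+7\le y_0+p+8\le3n/4$. Hence $\P(E)\ge8^{-(p+8)/2}/32$.
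\end{proof}

\section{Proofs}\label{sec:proofs}
We begin with four lemmas, in the setting of Section~\ref{ssec:general}. The first allows the number of resampled coordinates to be random.

\begin{lemma}\label{lem:size}
Let $J$ contain each element of $I$ independently with probability $q$, where $q|I|\le2p$. Then $\|F(D)-F(D^J)\|_p\le8\,b(F;I)$.
\end{lemma}

\begin{proof}
Let $b_k$ be the same norm for a uniform subset of $I$ of size $k$. For disjoint $J_1,J_2$, the pair $(D^{J_1},D^{J_1\cup J_2})$ has the law of $(D,D^{J_2})$, so $b_{k+l}\le b_k+b_l$. For $J_1\subset J_2$, let $D''$ be $D$ with the coordinates in $J_2$ taken from a third copy. Both $(D,D'')$ and $(D^{J_1},D'')$ have the law of $(D,D^{J_2})$, so $b_k\le2b_l$ for $k\le l$. Together these give $b_k\le(2+k/p)\,b(F;I)$ for all $k\le|I|$. Therefore
\[
 \E\,b_{|J|}^p\le2^p\,b(F;I)^p\,\E e^{|J|/2}\le\bigl(2e^{2(\sqrt e-1)}\bigr)^pb(F;I)^p\le8^pb(F;I)^p.\qedhere
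\]
\end{proof}

The next lemma is the smoothing step. For $h\in\R^I$, let $P_h$ be the law of independent signs $(\eta_j)_{j\in I}$ with
\[
 P_h(\eta_j=\pm1)=\frac{e^{\pm h_j}}{2\cosh h_j},
\]
and let $E_h$ be the corresponding expectation. The important feature is the factor $p^{-1/2}$ in the gradient bound, which the linear average $E_hv$ does not have.

\begin{lemma}\label{lem:smooth}
For every $v:\{-1,1\}^I\to\R$ there is a smooth bounded $W:\R^I\to\R$, depending measurably on $v$, with the following property. For all $h\in\R^I$ and $y\in\R$, with $m=(E_h|v(\eta)-y|^p)^{1/p}$,
\[
 |W(h)-y|\le8m,\qquad\|\nabla W(h)\|\le\frac{40m}{\sqrt p}.
\]
\end{lemma}

\begin{proof}
Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $[-\infty,-2]$, $\chi=1$ on $[-1,\infty)$ and $\chi'\le2$. Define
\[
 \chi_a(h)=\chi\Bigl(\frac1p\log P_h(v>a)\Bigr),\qquad W(h)=\int_\R\bigl(\chi_a(h)-\mathbf 1_{\{a<0\}}\bigr)\,da .
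\]
Since $v$ takes finitely many values, $W$ is a finite linear combination of smooth bounded functions. Also $W(h)-y=\int(\chi_a(h)-\mathbf 1_{\{a<y\}})\,da$.

If $a>y+e^2m$, Markov's inequality gives $P_h(v>a)\le e^{-2p}$, so $\chi_a(h)=0$. If $a<y-2m$, it gives $P_h(v>a)\ge3/4>e^{-p}$, so $\chi_a(h)=1$. This proves the first estimate. In both cases $\nabla\chi_a(h)=0$.

For a nonempty set $B$ of sign vectors,
\[
 \nabla\log P_h(B)=E_h[\eta\mid B]-E_h\eta .
\]
Call this vector $\xi$. By Jensen's inequality and Hoeffding's lemma,
\[
 e^{\|\xi\|^2}\le E_h\bigl[e^{\langle\xi,\eta-E_h\eta\rangle}\mid B\bigr]\le\frac{e^{\|\xi\|^2/2}}{P_h(B)} .
\]
Thus $\|\xi\|\le2\sqrt p$ whenever $P_h(B)\ge e^{-2p}$, and so $\|\nabla\chi_a\|\le4/\sqrt p$ for every $a$. Integrating over $a\in[y-2m,y+e^2m]$ proves the second estimate.
\end{proof}

We now encode the data by a Gaussian vector. Suppose that $p\le n$ and put $s=p/n$. Let $D^+,D^-$ be independent copies of $D$. For $\eta\in\{-1,1\}^n$, let $D[\eta]$ take its $j$th coordinate from $D^+$ or $D^-$ according to $\eta_j$. Let $G$ be an independent standard Gaussian vector in $\R^n$, and set
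\begin{equation}\label{eq:fields}
 \eps_j=\operatorname{sign}G_j,\qquad h_j=\operatorname{arsinh}(G_j/s),\qquad\kappa_j=\frac{s^2}{s^2+G_j^2}.
\end{equation}
These variables satisfy
\begin{equation}\label{eq:kappa}
 1-\tanh^2h_j=\kappa_j,\qquad\Bigl(\frac{dh_j}{dG_j}\Bigr)^2=\frac{\kappa_j}{s^2},\qquad\E\kappa_j\le\sqrt{\pi/2}\;s .
\end{equation}
For $v:\{-1,1\}^I\to\R$, possibly depending on $D^\pm$, define
\[
 m(v)=\bigl(E_h|v(\eta)-v(\eps)|^p\bigr)^{1/p},
\]
where $h$ and $\eps$ are restricted to $I$. This depends on $G$ only through $(G_j)_{j\in I}$.

\begin{lemma}\label{lem:embed}
\textup{(i)} Let $v(\eta)=F(D[\eta])$, with the signs outside $I$ held at fixed values. Then
\[
 \E\Bigl[\exp\Bigl(\sum_{j\in I}\kappa_j\Bigr)m(v)^p\Bigr]\le\bigl(C\,b(F;I)\bigr)^p .
\]
\textup{(ii)} The law $\nu$ of $h_1$ satisfies $\sigma^2(\nu)\le C/s$.
\end{lemma}

\begin{proof}
(i) Given $G$, draw $\eta$ from $P_h$, independently of $D^\pm$, and let $J=\{j\in I:\eta_j\ne\eps_j\}$. Given $G$, the indices belong to $J$ independently, with probabilities
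\[
 q_j=\tfrac12\bigl(1-|\tanh h_j|\bigr)\le\tfrac12\kappa_j .
\]
Given $(G,\eta)$, the pair $(v(\eps),v(\eta))$ has the law of $(F(D),F(D^J))$. The exponential weight is a product over $j$, so the expectation in (i) equals
\[
 \bigl(\E e^{\kappa_1}\bigr)^{|I|}\ \E\bigl|F(D)-F(D^{J'})\bigr|^p ,
\]
where $J'$ contains each element of $I$ independently with probability $q=\E[e^{\kappa_1}q_1]/\E e^{\kappa_1}$. By \eqref{eq:kappa} and $0\le\kappa_1\le1$, we have $q\le\frac e2\E\kappa_1\le2s$ and $\E e^{\kappa_1}\le1+3s$. The first factor is thus at most $e^{3p}$, and Lemma~\ref{lem:size} bounds the second.

(ii) Let $\varphi$ be the standard normal density, and put $y=\operatorname{arsinh}(g/s)$ in \eqref{eq:BG}. The tail of $\nu$ at $y$ is the Gaussian tail at $g$, and the integral equals
\[
 \int_0^g\frac{dt}{(s^2+t^2)\varphi(t)}\le\frac{\pi}{2s\varphi(1)}+\int_0^g\frac{dt}{\varphi(t)} ,
\]
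as one sees by splitting at $t=1$. The first term contributes at most $C/s$ to \eqref{eq:BG}, because $x\log(1/x)\le1$. The second contributes the value of \eqref{eq:BG} for the standard Gaussian law, which is finite. Since $s\le1$, the claim follows.
\end{proof}

For a square matrix $A$, let $|A|_\eig=(\sum_k|\lambda_k|^2)^{1/2}$, where $\lambda_k$ are its complex eigenvalues with multiplicity. This quantity is invariant under similarity, and by Schur's inequality it is at most the Hilbert--Schmidt norm. The invariance is the reason we need the next lemma in terms of eigenvalues.

\begin{lemma}\label{lem:gauss}
Let $u:\R^n\to\R^n$ be bounded and continuously differentiable, with a bounded Jacobian $A$ of trace zero. Then, for even $p$,
\[
 \|\langle G,u(G)\rangle\|_p\le28\sqrt p\,\bigl\|\|u(G)\|\bigr\|_p+56p\,\bigl\||A(G)|_\eig\bigr\|_p .
\]
\end{lemma}

\begin{proof}
Write $S=\langle G,u(G)\rangle$, $V=\|u(G)\|^2$ and $a=|A(G)|_\eig$. For small real $\lambda$, the map $x\mapsto x-\lambda u(x)$ is a diffeomorphism of $\R^n$ with positive Jacobian determinant. Changing variables gives
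\begin{equation}\label{eq:cov}
 \E\bigl[\det(\mathrm{Id}-\lambda A(G))\,e^{\lambda S-\lambda^2V/2}\bigr]=1 .
\end{equation}
Expand
\[
 \det(\mathrm{Id}-\lambda A(G))=\sum_kc_k\lambda^k,\qquad e^{\lambda t-\lambda^2V/2}=\sum_kH_k(t)\frac{\lambda^k}{k!}.
\]
Here $H_k$ is the monic Hermite polynomial with variance $V$. It satisfies $H_k'=kH_{k-1}$, and its zeros are real and at most $2\sqrt{kV}$ in absolute value. Since $u$ and $A$ are bounded, we may differentiate \eqref{eq:cov} $p$ times at zero. This gives
\begin{equation}\label{eq:zero}
 \E[\Psi]=0,\qquad\Psi=\sum_{k=0}^pc_kH_p^{(k)}(S).
\end{equation}

We have $c_0=1$ and $c_1=0$. The inequality $|1-w|^2\le\exp(-2\operatorname{Re}w+|w|^2)$ and the vanishing trace give $|\det(\mathrm{Id}-zA(G))|\le\exp(|z|^2a^2/2)$ for complex $z$. Cauchy's estimate on $|z|=1/a$ yields $|c_k|\le\sqrt e\,a^k$ for $k\ge2$. This also holds if $a=0$.

Put $M=\max(4\sqrt{pV},8pa)$, so that the zeros of $H_p$ lie in $[-M/2,M/2]$. If $|S|>M$, then, since $p$ is even,
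\[
 H_p(S)\ge(|S|/2)^p,\qquad|H_p^{(k)}(S)|\le(2p/|S|)^kH_p(S).
\]
In this case
\[
 \Psi\ge H_p(S)\Bigl(1-\sqrt e\sum_{k\ge2}4^{-k}\Bigr)\ge\tfrac12(|S|/2)^p .
\]
If $|S|\le M$, then $|H_p^{(k)}(S)|\le p^k(3M/2)^{p-k}$, and so
\[
 |\Psi|\le(3M/2)^p\Bigl(1+\sqrt e\sum_{k\ge2}12^{-k}\Bigr)\le2(3M/2)^p .
\]
By \eqref{eq:zero}, $\E[|S|^p\mathbf 1_{\{|S|>M\}}]\le4\cdot3^p\,\E M^p$. Hence $\E|S|^p\le(1+4\cdot3^p)\E M^p\le7^p\E M^p$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ES}}
Let $v(\eta)=F(D[\eta])$, and let $W$ be given by Lemma~\ref{lem:smooth}, which we apply with $y=v(\eps)$. The samples $D[\eps]$ and $D[-\eps]$ are independent copies of $D$, and the map $G\mapsto-G$ sends $(\eps,h)$ to $(-\eps,-h)$. Therefore
\[
 \|F-\E F\|_p\le\|v(\eps)-v(-\eps)\|_p\le2\|v(\eps)-W(h)\|_p+2\bigl\|W(h)-\E[W(h)\mid D^\pm]\bigr\|_p .
\]
The first term on the right is at most $16\|m(v)\|_p$. For the second, apply \eqref{eq:AS} conditionally on $D^\pm$. By Lemmas~\ref{lem:smooth} and~\ref{lem:embed}(ii), it is at most
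\[
 C\sqrt{p/s}\ \frac{\|m(v)\|_p}{\sqrt p}=C\sqrt{n/p}\,\|m(v)\|_p .
\]
Finally, $\|m(v)\|_p\le C\,b(F;[n])$ by Lemma~\ref{lem:embed}(i).\qed

\subsection{Proof of Theorems~\ref{thm:sum} and~\ref{thm:main}}
Write $b_i=b(g_i;[n]\setminus\{i\})$ and $\beta^p=n^{-1}\sum_ib_i^p$, and assume that $\beta<\infty$. Subtracting $\E[g_i\mid Z_i]$ changes neither $b_i$ nor the centering hypothesis, so we may assume that $\E[g_i\mid Z_i]=0$. We must show that $\|\sum_ig_i\|_p\le Cn\beta$.

If $p\ge n-1$, Jensen's inequality gives $\|g_i\|_p\le b_i$, and we are done. Let $p<n-1$. Theorem~\ref{thm:ES}, applied conditionally on $Z_i$, gives
\begin{equation}\label{eq:gi}
 \|g_i\|_p\le C\sqrt{n/p}\;b_i .
\end{equation}

\paragraph{Step 1: Reduction to signs.}
For $\eta\in\{-1,1\}^{[n]\setminus\{i\}}$, let $v_i^\pm(\eta)$ be the value of $g_i(D[\eta])$ with the $i$th sign set to $\pm1$. Put $v_i=(v_i^+-v_i^-)/2$. Then $2\eps_iv_i(\eps)$ is $g_i(D[\eps])$ minus the same quantity with the $i$th observation replaced by its unused copy. The latter has conditional mean zero given $(\eps,D[\eps])$. By Jensen's inequality,
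\begin{equation}\label{eq:step1}
 \Bigl\|\sum_ig_i\Bigr\|_p\le2\Bigl\|\sum_i\eps_iv_i(\eps)\Bigr\|_p .
\end{equation}
Let $m_i=m(v_i)$, which does not depend on $G_i$. By convexity $m_i^p\le\frac12(m(v_i^+)^p+m(v_i^-)^p)$, so Lemma~\ref{lem:embed}(i) gives
\begin{equation}\label{eq:mi}
 \E[m_i^p]\le\E\Bigl[\exp\Bigl(\sum_{j\ne i}\kappa_j\Bigr)m_i^p\Bigr]\le(Cb_i)^p .
\end{equation}

\paragraph{Step 2: Smoothing.}
Let $W_i$ be the function that Lemma~\ref{lem:smooth} associates with $v_i$, and put $u_i(G)=W_i((h_j)_{j\ne i})$. Then $u_i$ does not depend on $G_i$, and
\begin{equation}\label{eq:ui}
 |u_i-v_i(\eps)|\le8m_i,\qquad\|\nabla W_i\|\le40m_i/\sqrt p .
\end{equation}
Let $\mathcal F$ be generated by $\eps$ and $D^\pm$. Since $|G_i|$ is independent of $\mathcal F$ and the other coordinates of $G$ jointly,
\[
 \E[G_iu_i\mid\mathcal F]=\sqrt{2/\pi}\;\eps_i\,\E[u_i\mid\mathcal F].
\]
It follows that
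\[
 \sum_i\eps_iv_i(\eps)=\sqrt{\pi/2}\;\E[\langle G,u\rangle\mid\mathcal F]+\sum_i\eps_i\,\E[v_i(\eps)-u_i\mid\mathcal F].
\]
Together with \eqref{eq:step1}, \eqref{eq:mi} and \eqref{eq:ui}, this yields
\begin{equation}\label{eq:step2}
 \Bigl\|\sum_ig_i\Bigr\|_p\le C\|\langle G,u\rangle\|_p+Cn\beta .
\end{equation}
For fixed $D^\pm$, the field $u$ is smooth and bounded, and its Jacobian $A$ is bounded and has zero diagonal. We may therefore apply Lemma~\ref{lem:gauss} conditionally on $D^\pm$. Taking the $L^p$ norm over $D^\pm$ gives
\begin{equation}\label{eq:twoterms}
 \|\langle G,u\rangle\|_p\le28\sqrt p\,\bigl\|\|u\|\bigr\|_p+56p\,\bigl\||A|_\eig\bigr\|_p .
\end{equation}

\paragraph{Step 3: The size of the field.}
By \eqref{eq:gi}, \eqref{eq:mi} and \eqref{eq:ui}, we have $\|u_i\|_p\le\|g_i\|_p+8\|m_i\|_p\le C\sqrt{n/p}\,b_i$. The triangle inequality in $L^{p/2}$ gives
\begin{equation}\label{eq:step3}
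 \sqrt p\,\bigl\|\|u\|\bigr\|_p\le C\sqrt n\Bigl(\sum_ib_i^2\Bigr)^{1/2}\le Cn\beta .
\end{equation}

\paragraph{Step 4: The eigenvalues of the Jacobian.}
By the chain rule and \eqref{eq:kappa}, $A=BK$, where $B_{ij}=\partial_jW_i$ for $j\ne i$, $B_{ii}=0$, and $K$ is diagonal with entries $\sqrt{\kappa_j}/s$. The matrix $A$ is similar to $KB$. This moves each weight from a column to the row whose entries do not depend on it. By Schur's inequality and \eqref{eq:ui},
\begin{equation}\label{eq:schur}
 |A|_\eig^2\le\sum_i\frac{\kappa_i}{s^2}\|\nabla W_i\|^2\le\frac C{ps^2}\sum_i\kappa_im_i^2 .
\end{equation}
H\"older's inequality and the bound $t^{p/2-1}\le p^{p/2-1}e^t$ for $t\ge0$ give
\[
 \Bigl(\sum_i\kappa_im_i^2\Bigr)^{p/2}\le\Bigl(\sum_j\kappa_j\Bigr)^{p/2-1}\sum_i\kappa_im_i^p
 \le e\,p^{p/2-1}\sum_i\kappa_i\exp\Bigl(\sum_{j\ne i}\kappa_j\Bigr)m_i^p .
\]
In the $i$th summand, $\kappa_i$ is independent of the other factors and has mean at most $2p/n$. By \eqref{eq:mi},
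\[
 \E\Bigl(\sum_i\kappa_im_i^2\Bigr)^{p/2}\le2e\,p^{p/2}\,\frac1n\sum_i(Cb_i)^p\le(C\sqrt p\,\beta)^p .
\]
Now \eqref{eq:schur} gives
\begin{equation}\label{eq:step4}
 p\,\bigl\||A|_\eig\bigr\|_p\le\frac{Cp\beta}s=Cn\beta .
\end{equation}
Combining \eqref{eq:step2}, \eqref{eq:twoterms}, \eqref{eq:step3} and \eqref{eq:step4} proves Theorem~\ref{thm:sum}.

\paragraph{Step 5: Leave-one-out.}
Take $g_i=\bar f_{D_{(-i)}}(Z_i)$. Then $\E[g_i\mid D_{(-i)}]=0$, $\E[g_i\mid Z_i]=f(Z_i)-\E[f(Z)]$ and $b_i=\beta_p$. Since $n^{-1}\sum_ig_i=\Lh-\Lb$, we obtain \eqref{eq:main}. The tail bound in Theorem~\ref{thm:main} follows from the triangle and Markov inequalities.\qed

\subsection{Proof of Corollary~\ref{cor:gradient} and Theorem~\ref{thm:lip}}
The sub-Gaussian constant does not tensorize. The next lemma shows that the loss is only a constant factor at moment $p$, provided that there are at most $p$ coordinates. The proof is Maurey's infimal convolution argument \cite{Maurey} with a multiplicative defect; see \cite{GRS} for related defective inequalities obtained from concentration.

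\begin{lemma}\label{lem:few}
Let $\sigma=\sigma_{SG}(\mu)<\infty$, and let $X,X'\sim\mu^{\otimes k}$ be independent. Suppose that, for every $r$, the function $F$ is $(a+br)$-Lipschitz on the centered ball of radius $r$. Then
\[
 \|F(X)-F(X')\|_p\le C\sigma\sqrt{k+p}\,(a+bQ_{k,p}),\qquad\bigl\|\|X\|\bigr\|_p\le CQ_{k,p}.
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma>0$. For bounded continuous $\phi$ on $(\R^d)^k$, let
\[
 \mathcal Q\phi(x)=\inf_y\Bigl\{\phi(y)+\frac{\|x-y\|^2}{8\sigma^2}\Bigr\}.
\]
This function is bounded and upper semicontinuous. We claim that
\begin{equation}\label{eq:tau}
 \E e^{\mathcal Q\phi(X)}\ \E e^{-\phi(X)}\le3^k .
\end{equation}

Let $k=1$. If $B$ is closed and $\mu(B)>0$, then $\xi=\operatorname{dist}(X,B)$ is a $1$-Lipschitz function of $X$ that vanishes on $B$. The sub-Gaussian property gives $(\E\xi)^2\le2\sigma^2\log(1/\mu(B))$ and $\E e^{(\xi-\E\xi)^2/(4\sigma^2)}\le\sqrt2$. Hence
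\[
 \E e^{\xi^2/(8\sigma^2)}\le\sqrt{2/\mu(B)} .
\]
Put $M=\E e^{\mathcal Q\phi(X)}$. Taking $B=\{\phi\le-t\}$ gives $\mu(\phi\le-t)\le2e^{-2t}/M^2$ for every real $t$. Consequently
\[
 \E e^{-\phi(X)}\le\int_\R e^t\min\bigl(1,2e^{-2t}/M^2\bigr)\,dt=\frac{2\sqrt2}M ,
\]
which proves \eqref{eq:tau} for $k=1$.

For $k>1$, write $X=(Y,X_k)$ and put $\psi(z)=-\log\E e^{-\phi(Y,z)}$. The induction hypothesis gives, for all $x$ and $z$,
\[
 \E e^{\mathcal Q\phi(Y,x)}\le3^{k-1}\exp\Bigl(\psi(z)+\frac{\|x-z\|^2}{8\sigma^2}\Bigr).
\]
Take the infimum over $z$, integrate in $x$, and apply the case $k=1$ to $\psi$. This proves \eqref{eq:tau}.

If $\phi$ is bounded and $1$-Lipschitz, then $\mathcal Q(\lambda\phi)\ge\lambda\phi-2\lambda^2\sigma^2$. Thus \eqref{eq:tau} gives
\[
 \E e^{\lambda(\phi(X)-\phi(X'))}\le3^ke^{2\lambda^2\sigma^2},\qquad\lambda\in\R .
\]
Truncation and Fatou's lemma remove the boundedness assumption. By Jensen's inequality, the bound also holds with $\E\phi$ in place of $\phi(X')$. For $t>0$, put
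\[
 \rho_t=\sigma\sqrt{8(t+k\log3)},\qquad r_t=\sqrt{k\,\E\|Z\|^2}+\rho_t .
\]
Chernoff's bound gives $\P(|\phi(X)-\phi(X')|>\rho_t)\le2e^{-t}$ and $\P(\|X\|>r_t)\le e^{-t}$. The composition of $F$ with the projection onto the ball of radius $r_t$ is $(a+br_t)$-Lipschitz. Hence
\[
 \P\bigl(|F(X)-F(X')|>(a+br_t)\rho_t\bigr)\le4e^{-t}.
\]
Integrating the last two tail bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gradient}]
By Theorem~\ref{thm:main}, it suffices to bound the right side of \eqref{eq:uncentered}. Condition on $J$, on $Z$, and on the part $\widetilde D_{J^c}$ of the sample that is not resampled. As a function of the other $k\le p$ observations, the fitted loss satisfies the hypothesis of Lemma~\ref{lem:few} with
\[
 a=\delta_1(Z)+\delta_2(Z)\|\widetilde D_{J^c}\|,\qquad b=\delta_2(Z).
\]
The conditional $L^p$ norm of its change is therefore at most $C\sigma\sqrt p\,(a+bQ_{n,p})$. The variable $\|\widetilde D_{J^c}\|$ is independent of $Z$ and has $L^p$ norm at most $CQ_{n,p}$. This proves \eqref{eq:quad}.

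If $\delta_2=0$, the change is at most $\delta_1(Z)\|\widetilde D-\widetilde D^J\|$. The two factors are independent, and the triangle inequality in $L^{p/2}$ gives $\|\|\widetilde D-\widetilde D^J\|\|_p\le\sqrt p\,\|\|Z_1-Z_2\|\|_p$. This proves \eqref{eq:heavy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
The average $\Lambda_n$ is sub-Gaussian with variance proxy $\sigma^2c_f^2/n$. Together with \eqref{eq:quad}, this gives
\[
 \|\Lh-\Lb\|_p\le C\sigma\sqrt p\,(\delta_1+c_f/\sqrt n)
\]
for all even $p$. This moment growth implies \eqref{eq:lip}.

For the converse, take $f_D(z)=\phi(z)$ with $\phi$ bounded and $1$-Lipschitz. Then $\delta_1=0$, $c_f=1$ and $\Lh-\Lb=\Lambda_n$. Since $\Lambda_n$ is centered, \eqref{eq:lip} implies $\E e^{n\lambda\Lambda_n}\le e^{Cn\sigma^2\lambda^2}$ for all $\lambda$. Taking $n$th roots gives $\E e^{\lambda(\phi(Z)-\E\phi(Z))}\le e^{C\sigma^2\lambda^2}$.
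\end{proof}

\section{Conclusions}\label{sec:conclusion}
At confidence $1-e^{-p}$, the dependence between the validation losses costs no more than a constant times the $L^p$ effect of resampling $p$ training points. Uniform stability, moment stability and gradient stability are three ways of estimating this one quantity. For the last of them, Gaussian concentration of a single observation can replace the logarithmic Sobolev inequality.

Theorem~\ref{thm:sum} uses only that the model evaluated at $Z_i$ was trained without $Z_i$. It therefore applies to $V$-fold and leave-$k$-out cross-validation, with the average risk of the fitted models as the target. Theorem~\ref{thm:main} also applies to the difference of two fitted losses. A union bound then shows that $M$ comparisons are controlled simultaneously by the stability of the differences under resampling a number of points of order $\log M$.

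The results have limitations. They are proved for even $p$, and the absolute constant is large. Proposition~\ref{prop:lower} shows sharpness for each concave stability profile, not for each estimator. In particular, the norm defining $\beta_p$ includes the test point. This is wasteful for local classifiers, where a few test points change a great deal, and it costs a factor $\sqrt p$ for linear predictors with Gaussian covariates. For that reason we do not recover the conditioned least-squares bound of \cite{AV}. Nor do we recover the refinement for unequal sensitivities in \cite{NNb}. It remains open whether, in Theorem~\ref{thm:main}, the absolute change of the loss can be averaged over $p$ test points before the $L^p$ norm is taken.

\end{document}
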